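# Minimax Estimation of Semiparametric Single-Index Models with High-Dimensional Gaussian Copula Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sparse single-index model with an unknown, possibly non-monotone link, when the covariates have an unknown Gaussian copula and unknown marginals. The bound of Liu and Tao (2021) for this problem requires a sparse precision matrix and smooth marginal densities, and it contains extra terms for estimating both. We remove both requirements and both terms. The precision matrix may be fully dense, the marginals need only bounded densities and four moments, and the errors need only bounded conditional variance. We construct a polynomial-time estimator whose Euclidean error is of order $\sqrt{s\log(ep/s)/n}$ for every sample size $n$, dimension $p$ and sparsity $s$. This rate is minimax optimal. The dependence on the noise level is also optimal, down to noise of the order of the rate itself.

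**Keywords:** average derivatives; Gaussian copula; minimax rate; single-index models

## 1 Introduction

A single-index model lets a response depend on many covariates through one linear combination:

$$Y_i=m(X_i^\top\beta_0)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid X_i]=0,\qquad i=1,\dots,n. \tag{1.1}$$

The link $m$ is unknown, and $\beta_0\in\mathbb R^p$ is a unit vector with at most $s$ non-zero entries. Least squares over $(m,\beta)$ is a non-convex problem. The average derivative method avoids it, because $\mathbb E[m'(X^\top\beta_0)]\beta_0$ can be written as a moment involving the score of $X$. In high dimensions, that score is hard to estimate.

Liu and Tao (2021) address this by giving $X$ a Gaussian copula. They estimate its precision matrix $\Omega$, the marginal densities and their derivatives, and then threshold the resulting average derivative. In their notation, their Theorem 1 gives a Euclidean error of order

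$$\sqrt s\left\{s_\Omega\sqrt{\frac{\log p}{n}}+\max_jh_j^r+M_\Omega^{1-q_1}c_\Omega\Big(\frac{\log p}{n}\Big)^{(1-q_1)/2}\right\}. \tag{1.2}$$

Here $s_\Omega,c_\Omega,M_\Omega,q_1$ describe the sparsity of $\Omega$, and $h_j^r$ is a smoothing bias. Their Corollary 1 states the corresponding rate for $\beta_0$, without the factor $s_\Omega$. Both bounds can diverge when $\Omega$ is well conditioned but dense.

This paper makes three contributions. First, we replace (1.2) by $\sqrt{s\log(ep/s)/n}$, assuming nothing about $\Omega$ beyond bounded eigenvalues. The estimator runs in polynomial time, and there is no growth condition on $(n,p,s)$. Second, we require no smoothness of the marginals. Their densities may jump or vanish on intervals, so the score of $X$ need not exist. Third, our bound scales with the noise level and matches the lower bound for Gaussian linear regression. Not knowing the link, the marginals and the copula therefore costs only a constant factor.

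The main observation is that $\Omega$ need not be estimated. The moments we need are coordinates of certain linear regressions on the normal scores of $X$, and those regressions are sparse whatever $\Omega$ is.

**Related Literature.** Convex methods attain the sparse linear regression rate for Gaussian designs (Plan and Vershynin, 2016) and elliptical designs (Goldstein et al., 2018). Yang et al. (2017) obtain $\sqrt{s\log p/n}$ when the score is known. Alquier and Biau (2013), Radchenko (2015) and Cui et al. (2024) allow general designs, but use Gibbs measures or non-convex criteria without a polynomial-time guarantee. Dai et al. (2021) give an efficient algorithm with a cube-root rate for monotone links. To our knowledge, no earlier polynomial-time method is known to attain the optimal rate for non-monotone links under a dense Gaussian copula with unknown marginals.

Several of our ingredients have precedents. Instrumental variable forms of the average derivative go back to Stoker (1986), and Yitzhaki (1996) interprets regression slopes as weighted derivatives. Ai et al. (2014) show that linear estimators tolerate independent non-Gaussian covariates when all coefficients are small. Our second stage combines iterative improvement of the index (Hristache et al., 2001), local differencing (Yatchew, 1997), relaxed hard thresholding (Jain et al., 2014) and median-of-means gradients (Liu, Li and Caramanis, 2019).

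**Notation.** We write $|v|_t$ for the $\ell_t$ norm of a vector and $\|W\|_t$ for the $L_t$ norm of a random variable. The standard normal distribution function and density are $\Phi$ and $\phi$. Clipping is denoted by $[x]_\tau=\max\{-\tau,\min(x,\tau)\}$, so that $|x-[x]_\tau|\le x^2/\tau$. A ratio with zero denominator is zero, and normalizing the zero vector returns the first basis vector $\mathbf e_1$. We take $p\ge2$ and put $U=X^\top\beta_0$ and $\mu=\mathbb E m'(U)$.

The assumptions involve one constant $L$. Constants written $C_L$ depend on $L$ alone. Constants $C,c$ may also depend on tuning constants, which are eventually chosen as functions of $L$.

**Organization.** Section 2 defines the estimator, and Section 3 states the results. Section 4 gives three examples, and Section 5 concludes. The appendices contain the proofs.

## 2 Semiparametric Estimation

Split the sample into three parts of size $\lfloor n/3\rfloor$. The first two produce a pilot estimator, and the third refines it. Appendix D lists the order in which the tuning constants are chosen.

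### 2.1 A Pilot Estimator from Local Instruments

Let $F_j$ be the distribution function of $X_j$. Put $z_j=\Phi^{-1}\circ F_j$ and $Z_j=z_j(X_j)$. Under a Gaussian copula, $Z\sim\mathbb N(0,\Sigma)$. With $\Omega=\Sigma^{-1}$, the variable $S_j=(\Omega Z)_j$ is centered and independent of $Z_{-j}$, and $\mathbb E[S_j\mid Z_j]=Z_j$.

For a bounded function $a$ with a bounded continuous derivative, define

$$\xi_j(a)=a(Z_j)S_j-a'(Z_j),\qquad \Gamma_j(a)=\mathbb E[Y\xi_j(a)],\qquad D_j(a)=\mathbb E[X_j\xi_j(a)].$$

The variable $\xi_j(a)$ acts as an instrument for $X_j$. For $a\ge0$, Lemma 3 shows that $\Gamma_j(a)/D_j(a)$ equals $\beta_{0,j}$ times a weighted average of $m'$. Writing $\theta^{j,a}=\Omega\,\mathbb E[ZYa(Z_j)]$, we have

$$\Gamma_j(a)=\theta^{j,a}_j-\mathbb E[Ya'(Z_j)],\qquad D_j(a)=\mathbb E\big[X_j\{Z_ja(Z_j)-a'(Z_j)\}\big]. \tag{2.1}$$

The $i$-th entry of $\theta^{j,a}$ is $\mathbb E[S_i\,m(U)a(Z_j)]$. It vanishes unless $i=j$ or $\beta_{0,i}\ne0$. Thus the regression of $Ya(Z_j)$ on $Z$ has at most $s+1$ non-zero coefficients.

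Since the weights on $m'$ vary with $j$, we use several functions $a$. For $\delta\in(0,1]$ and integers $|l|\le M$, set

$$a_l(z)=\cos^2\{\pi(z/\delta-l)/2\}\,\mathbb I\{|z/\delta-l|\le1\},\qquad \pi_l=\int a_l\phi.$$

The sum of these functions is at most one, and it equals one on $[-M\delta,M\delta]$. Let $\mathcal A=\{1,a_{-M},\dots,a_M\}$.

**Step E1. Normal Scores.** Compute the empirical distribution functions $\hat F_j$ from the first part. On the second part, put $\hat Z_j=[\Phi^{-1}(\hat F_j(X_j))]_\tau$. Let $\mathbb P_n$ denote averaging over the second part.

**Step E2. Sparse Regressions.** For each $j$ and $a\in\mathcal A$, let $\hat\theta^{j,a}$ minimize the sample variance of $[Y]_\tau a(\hat Z_j)-\hat Z^\top\theta$ over

$$\mathcal K=\{\theta:|\theta|_2\le R,\ |\theta|_1\le R\sqrt{s+1}\}.$$

For $a=1$, use the same solution for all $j$. Set

$$\hat\Gamma_j(a)=\hat\theta_j^{j,a}-\mathbb P_n\big[[Y]_\tau a'(\hat Z_j)\big],\qquad \hat D_j(a)=\mathbb P_n\big[[X_j]_\tau\{\hat Z_ja(\hat Z_j)-a'(\hat Z_j)\}\big].$$

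**Step E3. Combining the Ratios.** Compute

$$\hat A_j=\sum_{|l|\le M}\pi_l\frac{\hat\Gamma_j(a_l)}{\hat D_j(a_l)},\qquad \hat B_j=\frac{\hat\Gamma_j(1)}{\hat D_j(1)}.$$

Put $\hat d_j=\hat A_j$ if $|\hat A_j|>2\zeta$, and $\hat d_j=\hat B_j$ otherwise. The pilot is $b_0=\hat d/|\hat d|_2$.

The two ratios complement each other. The vector $\hat A$ has small bias, but we control its sampling error only coordinate by coordinate. The vector $\hat B$ has small Euclidean sampling error, and its bias is concentrated on the few large coordinates of $\beta_0$.

### 2.2 Iterative Update

Fix an integer $q\ge\max\{8,\log(ep/s)\}$, which sets the confidence level. One update takes a unit vector $b$ and a fresh batch of $\nu$ observations. Write $V=X^\top b$.

**Step U1. Slopes of the Link.** Divide the line into coarse cells $[lw,(l+1)w)$, $l\in\mathbb Z$. Using half of the batch, regress $[Y]_{\tau'}$ on $V$ and an intercept within each cell. Clip the slopes to $[-L,L]$, and call the resulting step function $\hat\varpi$.

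**Step U2. Within-Cell Covariances.** From the other half, form $2q+1$ groups of size $N=\lfloor\nu/(4q+2)\rfloor$. Cut each coarse cell into $\lceil\iota N\rceil$ equal fine cells. In each group, compute

$$\hat G=\frac1N\sum_{I:\,N_I\ge2}N_I\,\hat\varpi_I\,\widehat{\mathrm{Cov}}_I(X,Y). \tag{2.2}$$

Here $N_I$ counts the observations with $V$ in the fine cell $I$, and $\widehat{\mathrm{Cov}}_I$ is their unbiased sample covariance. The value of $\hat\varpi$ on $I$ is $\hat\varpi_I$. Let $\tilde G$ be the coordinatewise median over the groups.

**Step U3. Thresholding.** Keep the $k=\lceil s/\kappa^2\rceil$ entries of $b+\eta\tilde G$ that are largest in absolute value, or all entries if $k\ge p$. Normalize to obtain $b^+$.

Let $\rho=\sqrt{sq/n}$. If $\rho$ exceeds a small constant $\rho_0$, set $\hat\beta_n=\mathbf e_1$. Otherwise start from $b_0$ and perform $T=\lceil(4/\kappa)\log(1/\rho)\rceil$ updates on disjoint batches of sizes

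$$\nu_t=\Big\lfloor\frac{n}{6(T-t+1)^2}\Big\rfloor,\qquad t=1,\dots,T.$$

These sizes sum to at most $\pi^2n/36$, so the batches fit in the third part. The estimator is $\hat\beta_n=b_T$.

**Remark 2.1.** The pilot requires $O(p)$ convex least squares problems, each solved to a fixed tolerance. The updates require only sorting and averaging. The running time is therefore polynomial in $(n,p)$, with an exponent independent of $s$ and $L$.

## 3 Theoretical Results

### 3.1 Rate of Convergence

Fix $L\ge3$ and $0\le\sigma\le L$. Let $\mathcal P(s,\sigma,L)$ be the class of distributions satisfying the following conditions.

**Assumption 1.** The observations are i.i.d. from (1.1), with $|\beta_0|_2=1$, $|\beta_0|_0\le s$, $|\mathbb EY|\le L$ and $\mathbb E[\varepsilon^2\mid X]\le\sigma^2$.

**Assumption 2.** The copula of $X$ is Gaussian, and the eigenvalues of its correlation matrix $\Sigma$ lie in $[1/L,L]$.

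**Assumption 3.** Each $X_j$ has a density $f_j\le L$, and $\mathbb EX_j^4\le L$.

**Assumption 4.** The derivative $m'$ is $L$-Lipschitz, $|m'|\le L$, and $\mu\ge1/L$.

**Remark 3.1.** Relative to Liu and Tao (2021), we drop the sparsity and $\ell_1$ conditions on $\Omega$, the smoothness and positivity of the densities, and the sub-Gaussian errors. We do not trim the estimand, so our bounds on $f_j$ and the link are global, and we require four moments of $X_j$. Their conditions on these objects concern a trimmed region, so the two sets of assumptions are not formally nested. The condition $\mu\ge1/L$ is the uniform version of their non-zero average derivative. It also fixes the sign of $\beta_0$.

**Theorem 1 (Non-asymptotic Bounds).** The tuning constants can be chosen as functions of $L$ so that the following holds for all $n$, $p$ and $1\le s\le p$. Let $q\ge\max\{8,\log(ep/s)\}$ be an integer, and let $\rho=\sqrt{sq/n}$. Under Assumptions 1 to 4,

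$$\mathbb E|\hat\beta_n-\beta_0|_2^2\le C_L(\sigma+\rho)^2\rho^2. \tag{3.1}$$

Moreover, with probability at least $1-e^{-q}$,

$$|\hat\beta_n-\beta_0|_2\le C_L(\sigma+\rho)\sqrt{\frac{sq}n},\qquad |\hat\beta_n-\beta_0|_1\le C_L(\sigma+\rho)\,s\sqrt{\frac qn}. \tag{3.2}$$

The estimator does not use $\sigma$. Since the Euclidean error never exceeds 2, the first bound in (3.2) implies $|\hat\beta_n-\beta_0|_2\le C_*\rho$, where $C_*$ depends only on $L$. The smallest admissible $q$ gives the rate $\sqrt{s\log(ep/s)/n}$.

At the confidence level used by Liu and Tao (2021), knowledge of $s$ is also unnecessary.

**Corollary 1 (Unknown Sparsity).** There is a polynomial-time estimator $\check\beta_n$, tuned using only $L$, such that under Assumptions 1 to 4, with probability at least $1-1/p$,

$$|\check\beta_n-\beta_0|_\ell\le C_L\,s^{1/\ell}\sqrt{\frac{\log p}{n}},\qquad \ell=1,2.$$

### 3.2 Minimax Optimality

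**Theorem 2 (Minimax Rate).** Let $2\le s\le p$ and $0<\sigma\le L$. If $\sigma^2\ge s\log(ep/s)/n$, then

$$\inf_{\tilde\beta}\sup_{\mathcal P(s,\sigma,L)}\mathbb E|\tilde\beta-\beta_0|_2^2\asymp\frac{\sigma^2s\log(ep/s)}n,$$

with constants depending only on $L$. For fixed $\sigma$ and all $(n,p,s)$ with $s\ge2$, the minimax risk is of order $\min\{1,s\log(ep/s)/n\}$. In both cases $\hat\beta_n$, with the smallest admissible $q$, attains the rate.

The lower bound is the classical one for sparse linear regression. The new content is that it is attained over the whole class.

## 4 Examples

### 4.1 A Dense Precision Matrix

Let $Q$ be symmetric with zero diagonal, off-diagonal entries $\pm(p-1)^{-1/2}$, and $Q^2=I$. Paley's conference matrices provide such a $Q$ whenever $p-1$ is a prime congruent to 1 modulo 4. Take $\Sigma=I+Q/2$. Its eigenvalues are $1/2$ and $3/2$, and $\Omega=\frac43(I-Q/2)$ has no zero entry.

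Here $M_\Omega\gtrsim\sqrt p$ and $c_\Omega\gtrsim p^{1-q_1/2}$. When $p\ge n$, the last term of (1.2) diverges for every $q_1\in[0,1)$. Theorem 1 gives the same rate as for independent covariates.

### 4.2 Uniform Marginals

Let the covariates be independent and uniform on $[0,1]$. The score vanishes in the interior of the support. The trimmed score moment targeted by Liu and Tao (2021) is then zero and carries no information about $\beta_0$. Theorem 1 still applies.

This example also explains why we estimate the direction $\beta_0$ and not the vector $\mu\beta_0$. Take $\beta_0=\mathbf e_1$ and standard normal errors. On $[0,1]$, compare the links $u$ and $u+(u-1+n^{-1/5})_+^2$. The Kullback–Leibler divergence between the two samples is $1/10$, while the values of $\mu$ differ by $n^{-2/5}$. Hence $\mu\beta_0$ is not uniformly root-$n$ estimable in our class.

### 4.3 Nearly Discrete Marginals

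The density bound cannot simply be omitted. Let the $X_j$ be independent random signs plus independent uniform noise on $[-t,t]$. Take

$$m(u)=\frac{\sin(\sqrt2\pi u)}{\sqrt2\pi},\qquad \beta_0=(1,\pm1,0,\dots,0)^\top/\sqrt2.$$

For both signs, $|m(U)|\le\sqrt2\,t$, and $\mu\to1$ as $t\to0$. With standard normal errors and any fixed $n$, the two models become indistinguishable as $t\to0$.

## 5 Conclusion

Under a well-conditioned Gaussian copula, a sparse index with a non-zero average derivative can be estimated in polynomial time at the minimax rate of linear regression. Neither a sparse precision matrix nor smooth marginals are needed. Our results concern estimation, and we claim no new limit distribution. The tuning constants supplied by the proofs are conservative and have not been calibrated numerically.

## Appendix A: Proofs of Main Results

We use two propositions, proved in Appendices B and C under Assumptions 1 to 4.

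**Proposition 1 (Accuracy of the Pilot).** For each $r>0$, the constants in Steps E1 to E3 can be chosen as functions of $(L,r)$ so that

$$\mathbb P(|b_0-\beta_0|_2>r)\le e^{-cn}\qquad\text{whenever } n\ge Cs\log(ep/s).$$

**Proposition 2 (Contraction of the Update).** A radius $r>0$ and the constants in Steps U1 to U3 can be chosen as functions of $L$ with the following property. Let $b$ be a fixed unit vector with $|b-\beta_0|_2\le r$. Let $\nu\ge Csq$ and $\bar\rho=\sqrt{sq/\nu}$. There are an event $\mathcal E$ and a random variable $\chi\ge0$ satisfying

$$\mathbb P(\mathcal E^c)\le Ce^{-c\nu},\qquad \|\chi\|_q\le C\bar\rho\,(\sigma+\bar\rho+|b-\beta_0|_2),$$

such that on $\mathcal E\cap\{\chi\le r\}$,

$$|b^+-\beta_0|_2\le(1-\kappa)|b-\beta_0|_2+\chi.$$

**Proof of Theorem 1.** The vector $\hat\beta_n-\beta_0$ has at most $Cs$ non-zero entries, so the $\ell_1$ bound follows from the $\ell_2$ bound. If $\rho>\rho_0$, the claims hold because the error is at most 2.

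Assume $\rho\le\rho_0$, and put $\rho_t=\sqrt{sq/\nu_t}$ for $t\ge1$. Every power of $T$ is negligible compared with $1/\rho$ as $\rho\to0$. For small $\rho_0$ we therefore have

$$\rho_t\le4(T-t+1)\rho,\qquad \nu_t\ge sq/\rho,$$

and the sample size conditions of both propositions hold.

Take $r$ from Proposition 2 and let $\mathcal G_0=\{|b_0-\beta_0|_2\le r\}$. On $\mathcal G_{t-1}$, apply Proposition 2 conditionally on the earlier data to obtain $\mathcal E_t$ and $\chi_t$. Put $\chi_t=0$ outside $\mathcal G_{t-1}$, and define

$$\mathcal G_t=\mathcal G_{t-1}\cap\mathcal E_t\cap\{\chi_t\le\kappa r\}.$$

On $\mathcal G_t$ we have $|b_t-\beta_0|_2\le r$, so the construction continues.

Let $e_t=\big\||b_t-\beta_0|_2\,\mathbb I_{\mathcal G_t}\big\|_q$. Then $\|\chi_t\|_q\le C\rho_t(\sigma+\rho_t+e_{t-1})$. Once $C\rho_t\le\kappa/2$, this gives

$$e_t\le(1-\kappa/2)e_{t-1}+C\rho_t(\sigma+\rho_t).$$

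Since $(1-\kappa/2)^T\le\rho^2$,

$$e_T\le r\rho^2+C\rho(\sigma+\rho)\sum_{i\ge0}(i+1)^2(1-\kappa/2)^i\le C\rho(\sigma+\rho).$$

The two propositions and Markov's inequality give

$$\mathbb P(\mathcal G_T^c)\le e^{-cq/\rho^2}+CTe^{-cq/\rho}+T(CT\rho)^q\le\rho^{q/2}.$$

The last step holds because each term is at most $(\sqrt\rho/3)^q$ for small $\rho_0$, uniformly in $q$.

As $q\ge8$, we obtain $\mathbb E|\hat\beta_n-\beta_0|_2^2\le e_T^2+4\rho^4$, which proves (3.1). Markov's inequality also shows that the error exceeds $6e_T$ with probability at most $6^{-q}+\rho^{q/2}\le e^{-q}$. This proves (3.2). □

**Proof of Corollary 1.** We use the method of Lepski (1991). Take $q=\max\{8,\lceil2\log p\rceil\}$, which is at least $\log(ep)$. For $u=1,\dots,p$, let $\hat\beta^{(u)}$ be the estimator with sparsity input $u$, and put $r_u=C_*\sqrt{uq/n}$. Let $\hat s$ be the smallest $u$ such that

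$$|\hat\beta^{(u)}-\hat\beta^{(u')}|_2\le2r_{u'}\qquad\text{for all }u'\ge u.$$

Set $\check\beta_n=\hat\beta^{(\hat s)}$.

With probability at least $1-pe^{-q}\ge1-1/p$, we have $|\hat\beta^{(u)}-\beta_0|_2\le r_u$ for every $u\ge s$. On this event $\hat s\le s$, so $|\check\beta_n-\beta_0|_2\le3r_s$. The error then has at most $Cs$ non-zero entries, which gives the $\ell_1$ bound. □

**Proof of Theorem 2.** The upper bounds follow from (3.1) and $|\hat\beta_n-\beta_0|_2\le2$. For the lower bound, take $X\sim\mathbb N(0,I)$, $m(u)=u$ and independent $\mathbb N(0,\sigma^2)$ errors.

There is a $1/2$-separated set $\mathcal V$ of $(s-1)$-sparse unit vectors in $\mathbb R^{p-1}$ with $\log|\mathcal V|\ge cs\log(ep/s)$. This follows from the sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10) when $s-1\le(p-1)/4$, and from a volume argument otherwise.

Consider the parameters $(\sqrt{1-t^2},tv^\top)^\top$ with $v\in\mathcal V$. They are $t/2$-separated, and the divergence between any two of the sample distributions is at most $2nt^2/\sigma^2$. By Birgé's inequality (Massart, 2007, Corollary 2.18), the smallest success probability of any test among them is at most

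$$\max\Big\{c_0,\ \frac{2nt^2}{\sigma^2\log|\mathcal V|}\Big\},$$

where $c_0<1$ is absolute. Taking $t^2=\min\{1,\sigma^2\log|\mathcal V|/(4n)\}$ bounds the risk below by $c\min\{1,\sigma^2s\log(ep/s)/n\}$. □

## Appendix B: Technical Proofs Related to the Pilot Estimator

Write $g_j=F_j^{-1}\circ\Phi$, where $F_j^{-1}$ is the left-continuous quantile function. Then $X_j=g_j(Z_j)$ almost surely, and $g_j(z)>x$ if and only if $z>z_j(x)$.

### B.1 Auxiliary Lemmas

For second moments and scalar blocks, a sharp form of the first lemma is given by Guo and Zhang (2019).

**Lemma 1.** Let $\Xi=(\Xi_1,\dots,\Xi_p)$ be a centered Gaussian vector divided into blocks, whose covariance matrix has eigenvalues in $[1/\Lambda,\Lambda]$. For $t\ge2$ and functions $\psi_j$ with $\|\psi_j(\Xi_j)\|_t<\infty$,

$$\Big\|\sum_j\{\psi_j(\Xi_j)-\mathbb E\psi_j(\Xi_j)\}\Big\|_t\le C_0\Lambda\sqrt t\,\Big(\sum_j\|\psi_j(\Xi_j)\|_t^2\Big)^{1/2},$$

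where $C_0$ is absolute.

*Proof.* Let $\Psi$ denote the last factor, and put $\lambda=1/(2\Lambda)$. Write $\Xi=\Xi'+\sqrt\lambda\,G$, where $G$ is standard normal and independent of the Gaussian vector $\Xi'$. Define $\bar\psi_j(x)=\mathbb E\psi_j(x+\sqrt\lambda\,G_j)$.

Given $\Xi'$, the variables $\psi_j(\Xi_j)-\bar\psi_j(\Xi_j')$ are independent and centered. Symmetrization, Khintchine's inequality and the triangle inequality in $L_{t/2}$ bound the $L_t$ norm of their sum by $4\sqrt t\,\Psi$.

The function $\bar\psi_j$ is smooth, with $\nabla\bar\psi_j(x)=\lambda^{-1/2}\mathbb E[G_j\psi_j(x+\sqrt\lambda\,G_j)]$. The Cauchy–Schwarz and Jensen inequalities give

$$\big\||\nabla\bar\psi_j(\Xi_j')|_2\big\|_t\le\lambda^{-1/2}\|\psi_j(\Xi_j)\|_t.$$

For a smooth function $F$ of a standard normal vector, $\|F-\mathbb EF\|_t\le C\sqrt t\,\big\||\nabla F|_2\big\|_t$ with $C$ absolute (Pisier, 1986). Since $\mathrm{Cov}(\Xi')\preceq\Lambda I$, the centered sum of the $\bar\psi_j(\Xi_j')$ has $L_t$ norm at most $C\sqrt{t\Lambda/\lambda}\,\Psi$. Adding the two bounds completes the proof. □

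Lemma 1 and the assumptions imply, for all $v\in\mathbb R^p$ and $\tau>0$,

$$\|v^\top(X-\mathbb EX)\|_4\le C_L|v|_2,\qquad\|m(U)\|_4\le C_L,\qquad\big\|\mathbb E([Y]_\tau\mid X)-m(U)\big\|_2\le\frac{C_L}\tau. \tag{B.1}$$

The second bound uses $|m'|\le L$ and $|\mathbb Em(U)|\le L$. The third uses $\mathbb E[Y^2\mid X]\le m(U)^2+\sigma^2$.

**Lemma 2.** For each $\alpha>0$ there is $t>0$, depending only on $(\alpha,L)$, such that

$$\mathbb P\big(|v^\top X-\psi(b^\top X)|\le t\big)\le\alpha$$

for all orthonormal $b,v$ and all measurable $\psi$.

*Proof.* Write $Z=Z'+\sqrt\lambda\,G$ as above, with $\lambda=1/(2L)$. The ratio of the $\mathbb N(z',\lambda)$ density to $\phi$ is at most $\lambda^{-1/2}e^{z'^2}$. Given $Z'$, the $X_j$ are therefore independent, with densities at most $L\lambda^{-1/2}e^{Z_j'^2}$.

For $u>0$, let $J=\{j:|Z_j'|\le u\}$. Chebyshev's inequality gives $\mathbb E\sum_{j\notin J}(b_j^2+v_j^2)\le2/u^2$. With probability at least $1-4/u^2$, this sum is at most $1/2$. The Gram matrix of $(b_J,v_J)$ is then at least $I/2$.

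We use Theorem 1.1 of Rudelson and Vershynin (2015). It states that if a vector has independent coordinates with densities at most $K$, its orthogonal projection on any $d$-dimensional subspace has density at most $(CK)^d$. On the event above, conditionally on $Z'$ and $X_{J^c}$, the pair $(b^\top X,v^\top X)$ thus has density at most $C_Le^{2u^2}$.

The set $\{(x,y):|x-\mathbb Eb^\top X|\le u,\ |y-\psi(x)|\le t\}$ has area $4ut$. By (B.1), the probability in the lemma is at most $C_L/u^2+C_Lute^{2u^2}$. Choose $u$ large and then $t$ small. □

### B.2 Bounds for the Population Ratios

Let $A_j$ and $B_j$ be defined as in Step E3, with $\Gamma_j$ and $D_j$ in place of their estimates.

**Lemma 3.**

(i) For $a\in\mathcal A$, we have $D_j(a)\ge L^{-1}\int a\phi^2$ and $|\Gamma_j(a)|\le L|\beta_{0,j}|D_j(a)$.

(ii) We have $\max_j|A_j-\mu\beta_{0,j}|\le C_L\{\Phi(-M\delta)+\delta\,\Phi(-M\delta-1)^{-1/4}\}$.

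(iii) We have $B_j=\beta_{0,j}(\mu+u_j)$ for a vector $u$ with $|u|_2\le C_L$.

*Proof.* (i) Let $f(\cdot\mid Z_{-j})$ be the conditional density of $Z_j$. Its logarithmic derivative is $-S_j$, so $\xi_j(a)f=-(af)'$. Integrating gives $\mathbb E[\xi_j(a)\mid Z_{-j}]=0$ and

$$\mathbb E[\xi_j(a)\mathbb I\{X_j>x\}\mid Z_{-j}]=a(z_j(x))\,f(z_j(x)\mid Z_{-j}).$$

The right side is read as zero when $z_j(x)$ is infinite. With $U_{-j}=U-\beta_{0,j}X_j$,

$$m(U)-m(U_{-j})=\beta_{0,j}\int m'(U_{-j}+\beta_{0,j}x)\big(\mathbb I\{X_j>x\}-\mathbb I\{x<0\}\big)dx.$$

Multiply by $\xi_j(a)$ and take expectations. Fubini's theorem applies because $\mathbb E|X_j\xi_j(a)|<\infty$. Define

$$\varrho_j(x)=\mathbb E[m'(U_{-j}+\beta_{0,j}x)\mid Z_j=z_j(x)].$$

Bayes' formula gives the first identity below. The same calculation with $X_j$ in place of $m(U)$ gives the second:

$$\Gamma_j(a)=\beta_{0,j}\int\varrho_j(x)\,(a\phi)(z_j(x))\,dx,\qquad D_j(a)=\int(a\phi)(z_j(x))\,dx. \tag{B.2}$$

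Part (i) follows from $|\varrho_j|\le L$ and $1\ge f_j/L$.

(ii) The laws of $Z_{-j}$ given $Z_j=z$ and given $Z_j=z'$ have Kullback–Leibler divergence $(\Omega_{jj}-1)(z-z')^2/2$. Pinsker's inequality and Assumption 4 give

$$|\varrho_j(x)-\varrho_j(x')|\le C_L\{|x-x'|+|z_j(x)-z_j(x')|\}.$$

The set where $a_l(z_j(x))>0$ lies in $[g_j((l-1)\delta),g_j((l+1)\delta)]$. Let $d_l$ be the length of this interval. The oscillation of $\varrho_j$ on that set is at most $C_L(\delta+d_l)$.

By (B.2), $\Gamma_j(a_l)/D_j(a_l)$ is $\beta_{0,j}$ times an average of $\varrho_j$ over this set. The quantity $\pi_l^{-1}\mathbb E[a_l(Z_j)\varrho_j(X_j)]$ is another average over the same set. Since $\mathbb E\varrho_j(X_j)=\mu$,

$$|A_j-\mu\beta_{0,j}|\le C_L\sum_l\pi_l(\delta+d_l)+2L\Phi(-M\delta).$$

We have $\sum_l\pi_l\le1$ and $\pi_l\le\delta$. Telescoping and the fourth moment bound give

$$\sum_ld_l\le2\{g_j(M\delta+1)-g_j(-M\delta-1)\}\le4\{L/\Phi(-M\delta-1)\}^{1/4}.$$

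This proves (ii).

(iii) Put $c_j=\mathrm{Cov}(m'(U),X_jS_j)$. Taylor expansion at $U$ gives

$$\Gamma_j(1)=\mathbb E[\{m(U)-m(U_{-j})\}S_j]=\beta_{0,j}\{\mu D_j(1)+c_j+c_j'\},\qquad|c_j'|\le C_L|\beta_{0,j}|.$$

By (i), it suffices to prove $\sum_jc_j^2\le C_L$.

Let $G$ be an independent standard normal vector. The map $(Z,G)\mapsto(Z,\Omega Z+G)$ and its inverse have norm at most $1+L$. Lemma 1 therefore applies to the blocks $(Z_j,S_j+G_j)$. For every unit vector $v$,

$$\mathrm{Var}\Big(\sum_jv_jX_jS_j\Big)\le\mathrm{Var}\Big(\sum_jv_jX_j(S_j+G_j)\Big)\le C_L.$$

The first inequality follows by conditioning on $Z$. Hence $\sum_jv_jc_j\le C_L$ for every unit $v$, as required. □

### B.3 Bounds for the Estimated Ratios

The variable $Z^\top\theta^{j,a}$ is an $L_2$ projection of $m(U)a(Z_j)$. Hence $|\theta^{j,a}|_2\le\sqrt L\|m(U)\|_2\le C_L$. Choose $R$ to be this last bound. By sparsity, $\theta^{j,a}\in\mathcal K$.

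**Lemma 4.** Fix $\delta$, $M$ and $\gamma>0$. Let $\tau$ be a sufficiently large constant, and let $n\ge Cs\log(ep/s)$. With probability at least $1-e^{-cn}$,

$$\max_{j,a}\big\{|\hat\Gamma_j(a)-\Gamma_j(a)|+|\hat D_j(a)-D_j(a)|\big\}\le\gamma,\qquad|\hat\Gamma(1)-\Gamma(1)|_2\le\gamma.$$

*Proof.* In this proof, $C_\delta$ depends on $(L,\delta,M)$ but not on $\tau\ge1$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_j\sup_x|\hat F_j(x)-F_j(x)|\le\phi(\tau)/\tau$ except with probability $2pe^{-cn}$. Condition on a first subsample with this property. The function $[\Phi^{-1}(\cdot)]_\tau$ is $1/\phi(\tau)$-Lipschitz, so

$$|\hat Z_j-[Z_j]_\tau|\le1/\tau,\qquad\|\hat Z_j-Z_j\|_4\le C_L/\tau. \tag{B.3}$$

Fix $(j,a)$ and put $\tilde Y=[Y]_\tau a(\hat Z_j)$. Define

$$Q(\theta)=\mathrm{Var}(\theta^\top Z)-2\,\mathrm{Cov}(\theta^\top Z,m(U)a(Z_j)),$$

$$\bar Q(\theta)=\mathrm{Var}(\theta^\top\hat Z)-2\,\mathrm{Cov}(\theta^\top\hat Z,\tilde Y).$$

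Step E2 minimizes the sample version $\hat Q$ of $\bar Q$.

We first compare $\bar Q$ with $Q$. Lemma 1 and (B.3) give $\mathrm{Var}(\theta^\top(\hat Z-Z))\le C_L/\tau^2$ on $\mathcal K$. By (B.1) and (B.3),

$$\|\mathbb E[\tilde Y\mid X]-m(U)a(Z_j)\|_2\le C_\delta/\tau.$$

Thus $\sup_{\mathcal K}|\bar Q-Q|\le C_\delta/\tau$.

Next we compare $\hat Q$ with $\bar Q$. The centered vector $(\hat Z,\tilde Y)$ is sub-Gaussian, with a constant depending only on $(L,\tau)$. To see this, apply Gaussian concentration to linear forms in $([Z_j]_\tau)_j$, apply Lemma 1 to the bounded differences in (B.3), and use $|\tilde Y|\le\tau$.

Let $E$ be the difference between the sample and population covariance matrices of this vector. Bernstein's inequality, with a $1/4$-net on each support, gives $|u^\top Ev|\le1/\tau$ for all $(s+1)$-sparse unit vectors $u,v$. The failure probability is at most $\exp\{Cs\log(ep/s)-cn\}$.

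Sort the entries of $\theta\in\mathcal K$ by magnitude and cut them into blocks of length $s+1$. The Euclidean norms of the blocks sum to at most $|\theta|_2+|\theta|_1/\sqrt{s+1}\le2R$. Hence $\sup_{\mathcal K}|\hat Q-\bar Q|\le C_L/\tau$.

Since $Q(\theta)-Q(\theta^{j,a})\ge|\theta-\theta^{j,a}|_2^2/L$, we conclude that

$$|\hat\theta^{j,a}-\theta^{j,a}|_2^2\le C_\delta/\tau.$$

This remains true if Step E2 is solved only to tolerance $1/\tau$.

The two remaining averages in Step E2 have bounded summands. The functions $a'$ and $z\mapsto za(z)-a'(z)$ are Lipschitz. By (B.1) and (B.3), the means of these averages differ from their counterparts in (2.1) by at most $C_\delta/\tau$. Hoeffding's inequality bounds their sampling errors by $1/\tau$, except with probability $4e^{-cn}$.

Take $\tau$ large and apply a union bound over $(j,a)$, using $\log p\le s\log(ep/s)$. The Euclidean bound holds because $\hat\Gamma(1)$ is the single regression vector for $a=1$. □

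**Proof of Proposition 1.** Fix $\zeta\in(0,1)$. In Lemma 3(ii), choose $M\delta$ large and then $\delta$ small, so that $|A-\mu\beta_0|_\infty\le\zeta^2/2$.

By Lemma 3(i), the $D_j(a)$ are bounded below by a positive constant depending on $(L,\delta,M)$. For small $\gamma$, on the event of Lemma 4,

$$\Big|\frac{\hat\Gamma_j(a)}{\hat D_j(a)}-\frac{\Gamma_j(a)}{D_j(a)}\Big|\le C_\delta\big\{|\hat\Gamma_j(a)-\Gamma_j(a)|+\gamma|\beta_{0,j}|\big\}.$$

We can therefore choose $\gamma$ so that $|\hat A-\mu\beta_0|_\infty\le\zeta^2$ and $|\hat B-B|_2\le\zeta$.

If $|\hat A_j|>2\zeta$, then $|\mu\beta_{0,j}|\ge\zeta$. There are at most $L^2/\zeta^2$ such coordinates, so their total Euclidean error is at most $L\zeta$.

Every other coordinate has $|\beta_{0,j}|\le3L\zeta$. By Lemma 3(iii), the total error on these coordinates is at most $\zeta+3L\zeta|u|_2$.

Consequently $|\hat d-\mu\beta_0|_2\le C_L\zeta$, and

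$$|b_0-\beta_0|_2\le2|\hat d-\mu\beta_0|_2/\mu\le C_L\zeta.$$

The last constant does not depend on the tuning constants, so a small $\zeta$ makes the bound at most $r$. □

## Appendix C: Technical Proofs Related to the Update

Fix a unit vector $b$, and put

$$\Delta=\beta_0-b,\qquad W=\Delta^\top(X-\mathbb EX),\qquad m_b(v)=m(v+\Delta^\top\mathbb EX).$$

Then $m(U)=m_b(V+W)$ and $\|W\|_4\le C_L|\Delta|_2$. Norms and expectations involving $\hat\varpi$ treat that function as fixed.

**Lemma 5.** For $\gamma\in(0,1)$, there are $w,\tau',r_1$ depending on $(L,\gamma)$ such that, if $|\Delta|_2\le r_1$, the event

$$\mathcal E=\{\|\hat\varpi(V)-m_b'(V)\|_2\le\gamma\}$$

has probability at least $1-Ce^{-c\nu}$.

*Proof.* Set $w=\gamma/(4L)$. By Chebyshev's inequality, some $K=K(L,\gamma)$ coarse cells carry all but $\gamma^2/(16L^2)$ of the law of $V$. Call one of these cells good if its probability is at least $p_0=\gamma^2/(16L^2K)$. The cells that are not good contribute at most $\gamma^2/2$ to the squared norm.

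In a good cell $J$, the unclipped slope is a ratio of two U-statistics. Their kernels are

$$(V-V')([Y]_{\tau'}-[Y']_{\tau'})\,\mathbb I\{V,V'\in J\}\quad\text{and}\quad(V-V')^2\,\mathbb I\{V,V'\in J\},$$

where $(V',Y')$ is an independent copy. Lemma 2 with constant $\psi$ gives $t=t(L,\gamma)$ such that $\mathbb P(|V-V'|\le t)\le p_0^2/2$. The mean of the second kernel is thus at least $t^2p_0^2/2$.

By (B.1), replacing $[Y]_{\tau'}$ with $m_b(V)$ changes the mean of the first kernel by at most $C_L(1/\tau'+r_1)$. After this replacement, the ratio of the means is a weighted average of difference quotients of $m_b$ in $J$. It is within $Lw=\gamma/4$ of $m_b'$ throughout $J$.

Choose $\tau'$ large and $r_1$ small. Both kernels are bounded, so Hoeffding's inequality for U-statistics applies. Except with probability $Ce^{-c\nu}$, the slope is then within $\gamma/2$ of $m_b'$ on every good cell. Clipping cannot increase this error. □

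Let $h=w/\lceil\iota N\rceil$ be the width of a fine cell. Write $p_I=\mathbb P(V\in I)$, and let $I(V)$ be the fine cell containing $V$. Define

$$\tilde X=X-\mathbb E[X\mid I(V)],\qquad\omega=1-(1-p_{I(V)})^{N-1},\qquad H=\mathbb E[\omega\,\hat\varpi(V)^2\tilde X\tilde X^\top].$$

Let $\bar G=\mathbb E\hat G$.

**Lemma 6.** There is $C_1$, depending only on $L$, such that $0\preceq H\preceq C_1I$ and, on $\mathcal E$,

$$|\bar G-H\Delta|_2\le C_1(\gamma|\Delta|_2+|\Delta|_2^2+h). \tag{C.1}$$

Whether or not $\mathcal E$ holds,

$$\max_j\mathrm{Var}(\hat G_j)\le C_L(\sigma+h+|\Delta|_2)^2/N. \tag{C.2}$$

*Proof.* By (B.1), $\|v^\top\tilde X\|_4\le C_L$ for unit $v$. This gives the bound on $H$.

Since $\mathbb E[N_I\mathbb I\{N_I\ge2\}]=Np_I\{1-(1-p_I)^{N-1}\}$, we have

$$\bar G=\mathbb E[\omega\,\hat\varpi(V)\,\tilde X\,m_b(V+W)].$$

Let $V^\circ$ be the left endpoint of $I(V)$. Then $m_b(V+W)=m_b(V^\circ)+\hat\varpi(V)W+\mathcal R$, where

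$$|\mathcal R|\le Lh+|\hat\varpi(V)-m_b'(V)|\,|W|+LW^2/2.$$

The variables $\omega$, $\hat\varpi(V)$ and $V^\circ$ are constant on fine cells, and $\tilde X$ is centered in each cell. The first term therefore contributes zero to $\bar G$, and the second contributes $H\Delta$. Hölder's inequality applied to $\mathbb E|v^\top\tilde X\,\mathcal R|$ proves (C.1).

For (C.2), let $K_I$ be the second moment of $(X_j-X_j')(Y-Y')/2$ for two independent draws from cell $I$. Subtracting $m_b(V^\circ)$ from both responses leaves this kernel unchanged, and

$$\mathbb E[\{Y-m_b(V^\circ)\}^2\mid X]\le\upsilon:=\sigma^2+L^2(h+|W|)^2.$$

Hence $K_I\le4\{\mathbb E[X_j^4\mid I]\,\mathbb E[\upsilon^2\mid I]\}^{1/2}$. By the Cauchy–Schwarz inequality,

$$\sum_Ip_IK_I\le4\|X_j^2\|_2\|\upsilon\|_2\le C_L(\sigma+h+|\Delta|_2)^2.$$

Given the cell labels, the sample covariances are independent U-statistics of order two, with variances at most $2K_I/N_I$. The expected conditional variance of $\hat G_j$ is thus at most $2L^2N^{-1}\sum_Ip_IK_I$.

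The conditional mean is $N^{-1}\sum_IN_I\mathbb I\{N_I\ge2\}\hat\varpi_I\mathrm{Cov}(X_j,Y\mid I)$. Deleting one observation from cell $I$ changes this expression by at most $2L\sqrt{K_I}/N$. By the Efron–Stein inequality, its variance is at most $4L^2N^{-1}\sum_Ip_IK_I$. Adding the two contributions proves (C.2). □

The next lemma derives local identification from the assumptions. No separate condition on the Hessian is needed.

**Lemma 7.** There are $c_1\in(0,C_1]$ and $r_2>0$, depending only on $L$, with the following property. Suppose $\gamma\le1/(4L)$ and $|\Delta|_2\le r_2$. If $\iota$ is small and $N$ is large in terms of $(L,w)$, then $\Delta^\top H\Delta\ge c_1|\Delta|_2^2$ on $\mathcal E$.

*Proof.* Put $\alpha=1/(16L^2)$, and let $v$ be a unit vector orthogonal to $b$. We bound the three factors in $v^\top Hv$ separately.

First, $\mathbb E|\hat\varpi(V)|\ge\mu-\gamma-L\mathbb E|W|\ge1/(2L)$ for small $r_2$. Since $|\hat\varpi|\le L$, it follows that $\mathbb P(|\hat\varpi(V)|\ge1/(4L))\ge4\alpha$.

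Second, $v^\top\tilde X$ equals $v^\top X$ minus a function of $V$. Lemma 2 gives $t=t(L)$ with $\mathbb P(|v^\top\tilde X|\le t)\le\alpha$.

Third, $\omega\ge1/2$ unless $p_{I(V)}<1/(N-1)$. Some interval of length $C_L$ contains $V$ with probability at least $1-\alpha$, and it meets at most $C_L(\iota N+1)/w$ fine cells. Thus

$$\mathbb P(\omega<1/2)\le\alpha+\frac{C_L(\iota N+1)}{w(N-1)}\le2\alpha.$$

All three lower bounds hold together with probability at least $\alpha$. Therefore $v^\top Hv\ge\alpha t^2/(32L^2)\ge4c_1$ for a suitable $c_1$.

Both $b$ and $\beta_0$ have unit length, so $b^\top\Delta=-|\Delta|_2^2/2$. For $r_2\le1$, the component of $\Delta$ orthogonal to $b$ has length at least $\sqrt3|\Delta|_2/2$. Hence

$$(\Delta^\top H\Delta)^{1/2}\ge\sqrt{3c_1}\,|\Delta|_2-\sqrt{C_1}\,|\Delta|_2^2/2\ge\sqrt{c_1}\,|\Delta|_2,$$

provided that $r_2\le\sqrt{c_1/C_1}$. □

**Proof of Proposition 2.** Set

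$$\eta=1/C_1,\qquad\kappa=c_1/(8C_1),\qquad\gamma=\min\{\kappa/2,1/(4L)\}.$$

Take $w,\tau',r_1$ from Lemma 5 and $\iota,r_2$ from Lemma 7. Put $r=\min\{r_1,r_2,\kappa/4\}$. The condition $\nu\ge Csq$ makes $N$ large enough for Lemma 7.

Since $|H\Delta|_2^2\le C_1\Delta^\top H\Delta$, on $\mathcal E$ we have

$$|\Delta-\eta H\Delta|_2^2\le|\Delta|_2^2-\eta\Delta^\top H\Delta\le(1-4\kappa)^2|\Delta|_2^2.$$

Together with (C.1), this gives

$$|b+\eta\bar G-\beta_0|_2\le(1-3\kappa)|\Delta|_2+h. \tag{C.3}$$

We next control the median. Let $v_N^2$ be the right side of (C.2). If $|\tilde G_j-\bar G_j|>tv_N$, then at least $q+1$ groups deviate by more than $tv_N$. By Chebyshev's inequality and independence, this has probability at most $(2/t)^{2q+2}$. Integration yields $\mathbb E|\tilde G_j-\bar G_j|^q\le2(2v_N)^q$.

Define

$$\chi=4\big\{h+\eta(2k)^{1/2-1/q}|\tilde G-\bar G|_q\big\}.$$

We have $(p/k)^{1/q}\le e$ and $h\le C/N\le C\bar\rho^2$. Therefore

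$$\|\chi\|_q\le C(h+\sqrt k\,v_N)\le C\bar\rho(\sigma+\bar\rho+|\Delta|_2).$$

It remains to treat thresholding and normalization. Let $x=b+\eta\tilde G$, and let $y$ be its thresholded version. Let $J$ be the union of the retained indices and the support of $\beta_0$, so that $|J|\le2k$. By (C.3) and Hölder's inequality,

$$|(x-\beta_0)_J|_2\le(1-3\kappa)|\Delta|_2+\chi/4.$$

Suppose that $d\ge1$ indices of the support are discarded. Then at least $k-s+d$ retained indices lie outside the support, and each carries an entry at least as large as every discarded one. Thus

$$|x_J-y|_2^2\le\frac d{k-s+d}|(x-\beta_0)_J|_2^2\le\kappa^2|(x-\beta_0)_J|_2^2.$$

If no index of the support is discarded, then $x_J=y$. In both cases,

$$|y-\beta_0|_2\le(1+\kappa)|(x-\beta_0)_J|_2\le(1-2\kappa)|\Delta|_2+\chi/2.$$

When $\chi\le r$, this implies $|y|_2\ge1-2r\ge1-\kappa/2$. The identity

$$|y-\beta_0|_2^2=(|y|_2-1)^2+|y|_2\,|b^+-\beta_0|_2^2$$

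now gives $|b^+-\beta_0|_2\le(1+\kappa)|y-\beta_0|_2\le(1-\kappa)|\Delta|_2+\chi$. □

## Appendix D: Selection of Tuning Parameters

The constants are fixed in the following order, so no choice is circular.

1. The bound $L$ determines $R$, $c_1$ and $C_1$, and hence $\eta$ and $\kappa$.
2. Lemmas 5 and 7 determine $w$, $\tau'$, $\iota$ and the radius $r$.
3. Proposition 1, applied with this radius, determines $\zeta$, then $(M,\delta)$, and then $\tau$.
4. The proof of Theorem 1 determines $\rho_0$.

None of these constants depends on $n$, $p$, $s$, $q$ or $\sigma$.
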